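# The Phase Cost of Markov Switching in the Synchronization of Diverse Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear agents that share semisimple imaginary-axis modes and whose residue matrices can be aligned within a sector of half-angle $\alpha$. On a fixed strongly connected graph of essential phase $\theta$, a uniform low-gain controller is known to synchronize them if $\alpha+\theta<\pi/2$. We ask what remains of this condition when the graph is switched by a finite irreducible Markov chain of unknown speed. Up to sign, the generator of the chain is also a Laplacian, and the answer is given by its essential phase $\psi$. Suppose the graphs are balanced by common node weights, have phases at most $\theta$, and have a strongly connected union. Then the single extra condition $2\alpha+\psi\le\pi/2$ yields a uniform controller that achieves mean-square synchronization at every switching speed. This condition is exact for every chain. If it fails, there are four-input integrators aligned within $\alpha$, and undirected graphs, for which every stable linear uniform controller fails at all sufficiently slow speeds. On undirected graphs, reversible switching therefore lowers the guaranteed tolerance from $\pi/2$ to exactly $\pi/4$, and cyclic Markov switching through $r$ states lowers it to exactly $\pi/(2r)$.

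## 1 Introduction

A large network is easier to build if all its agents run the same controller. Wang, Chen and Qiu [1] showed that this is possible for very different agents, provided that their residue matrices have similar phases. Their condition divides a budget of $\pi/2$ between the half-angle $\alpha$ within which the residues can be aligned and the essential phase $\theta$ of the graph Laplacian. The sizes of the agents play no role. The trade-off has since been extended to discrete-time nonlinear agents [2] and to damping specifications [3]. Planar integrators with misaligned frames, a basic instance, were studied in [4]. These results concern a fixed graph.

Links in real networks fail and recover, and a Markov chain is the usual model for this. For identical agents on balanced graphs, the effect of the chain on consensus is determined by the union of the graphs it visits [5, 6]. Heterogeneous agents have been treated with controllers designed separately for each agent [7]. It is also known that random switching among stable systems can be destabilizing [8]. Mean-square stability of a given jump system can be decided from its second-moment equation [9], but that test involves the whole network and one particular switching speed.

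To our knowledge, the following question has not been asked. *For a given Markov chain, how much phase diversity can a uniform controller tolerate if the switching speed is unknown?* The setting of [1] suggests a candidate answer. The negative of a Markov generator is a Laplacian, so it has an essential phase $\psi$, which vanishes exactly when the chain is reversible. We show that $\psi$ enters a second phase budget:

$$\alpha+\theta<\frac{\pi}{2},\qquad 2\alpha+\psi\le\frac{\pi}{2}. \tag{1}$$

For analysis, we prove under (1) a small phase theorem for jump systems $N\dot x=-F_{\sigma(t)}x$ with a fixed sectorial $N$ (Theorem 1). For synthesis, we show that under (1) the low-gain design of [1] achieves mean-square synchronization at all speeds with one gain. Here the graphs must be balanced by common node weights and have a strongly connected union (Theorem 2). We then show that, for each irreducible chain, the second inequality cannot be relaxed, even on undirected graphs and with arbitrary stable linear uniform controllers (Theorem 3).

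Two observations explain (1). In the second-moment equation, $N$ is replaced by $N\otimes\bar N$, whose phases lie in $[-2\alpha,2\alpha]$ by the Kronecker product rule of [10]. That equation also preserves positive semidefiniteness, so its critical eigenvalue is real and no other frequency needs testing.

Section 2 states the problem and Section 3 collects preliminaries. Sections 4 and 5 treat analysis and synthesis. Section 6 works out an example, and Section 7 concludes.

*Notation and graph basics:* Transpose and conjugate transpose are written $A'$ and $A^*$. Matrix norms are Frobenius norms. The numerical range of $A$ is $W(A)$, and $\Sigma_\theta=\{\rho e^{j\phi}:\rho\ge0,\ |\phi|\le\theta\}$. A graph with weights $a_{il}\ge0$ has the Laplacian $L$ given by $(Lz)_i=\sum_l a_{il}(z_i-z_l)$. It is balanced if $\mathbf 1'L=0$. The letter $c$ denotes positive constants that may change from line to line.

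## 2 Problem Formulation

We use the agents of [1]. Each of the $n$ agents is a real, strictly proper LTI system with $m$ inputs and $m$ outputs. Its state matrix has the eigenvalues $0,\pm j\omega_1,\dots,\pm j\omega_q$, each semisimple with multiplicity $m$, and all other eigenvalues in the open left half plane. Put $\omega_0=0$ and $\omega_{-k}=-\omega_k$. The transfer matrix of agent $i$ is

$$P_i(s)=\sum_{k=-q}^{q}\frac{M_{ki}}{s-j\omega_k}+\Delta_i(s),$$

where the residues $M_{ki}=\bar M_{-k,i}$ are nonsingular and $\Delta_i$ is stable.

There are $r\ge2$ graphs on the agents, with weights $a^\sigma_{il}$ and Laplacians $L_\sigma$, $\sigma=1,\dots,r$. Repetitions are allowed. The active graph is chosen by an irreducible continuous-time Markov chain $\sigma(t)$ with generator $-\nu\Gamma$. The Laplacian $\Gamma$ is the switching pattern, and $\nu>0$ is the switching speed. Agent $i$ applies

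$$u_i=C_ie_i,\qquad e_i(t)=\sum_l a^{\sigma(t)}_{il}\big(y_l(t)-y_i(t)\big),$$

where $C_i\in\mathcal{RH}_\infty^{m\times m}$ has a stable realization. The controller is *uniform* if all $C_i$ are equal.

**Assumption 1.** The union of the graphs is strongly connected, and there is a positive diagonal $V=\operatorname{diag}\{v_i\}$ with $\mathbf 1'VL_\sigma=0$ for all $\sigma$.

Let $\theta<\pi/2$ be the smallest angle with $W(VL_\sigma)\subset\Sigma_\theta$ for all $\sigma$. It exists because each $VL_\sigma$ is balanced [11]. If the graphs are strongly connected, $\theta$ is their largest essential phase. For undirected graphs we may take $V=I$ and $\theta=0$. No individual graph needs to be connected.

The agents *synchronize in mean square* if $\mathbb E|y_i(t)-y_l(t)|^2\to0$ for all $i,l$ and all initial states of the agents, the controllers and the chain.

**Design Problem 1.** Find controllers, independent of $\nu$, under which the agents synchronize in mean square for every $\nu>0$.

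## 3 Phases of Matrices and Markov Chains

### 3.1 Phases of matrices

A matrix $N$ is sectorial if $0\notin W(N)$. It then factors as $N=T^*DT$, with $T$ nonsingular and $D$ diagonal unitary. The arguments of the diagonal entries of $D$ are the phases of $N$, and $\Phi(N)$ is the interval they span [10]. For $\alpha<\pi/2$, we write $\Phi(N)\subset[-\alpha,\alpha]$ to mean $W(N)\subset\Sigma_\alpha\setminus\{0\}$. This property is preserved by inversion, conjugation, direct sums and positive linear combinations.

Following [2], the agents are called *$\alpha$-alignable* if there are a real $K_0$ and complex $K_1,\dots,K_q$ with $\Phi(M_{ki}K_k)\subset[-\alpha,\alpha]$ for all $i$ and $k=0,\dots,q$. This is an LMI feasibility problem.

**Lemma 1.** If $W(F)\subset\Sigma_\theta$ with $\theta<\pi/2$, then $|Fw|$, $|F^*w|$ and $(\operatorname{Re}w^*Fw)^{1/2}$ are equivalent seminorms in $w$.

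*Proof.* Write $F=H+jS$ with $H,S$ Hermitian. Then $H\ge0$ and $-H\tan\theta\le S\le H\tan\theta$, so $\ker H\subset\ker S$. Conversely, $Fw=0$ or $F^*w=0$ implies $w^*Hw=0$. All three seminorms therefore have null space $\ker H$. ∎

### 3.2 The essential phase of a Markov chain

Let $p$ be the stationary distribution of the chain and put $\Lambda=\operatorname{diag}\{p\}\Gamma$. This is a balanced Laplacian. By [11, Lemma 7.3], the essential phase $\psi=\phi_{\rm ess}(\Gamma)$ is the smallest angle with $W(\Lambda)\subset\Sigma_\psi$, and $\psi<\pi/2$. The bound is attained: $z^*\Lambda'z$ is nonzero with argument $\psi$ for some $z$. In probability, a bound of this kind is known as a sector condition [12].

The chain is reversible if and only if $\Lambda$ is symmetric, that is, $\psi=0$. If the chain moves around a directed cycle, with any rates, then $\Lambda$ is a multiple of the identity minus a cyclic shift, and $\psi=\pi/2-\pi/r$. Every balanced Laplacian is a nonnegative combination of cycle Laplacians, so $\psi\le\pi/2-\pi/r$ always holds.

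For a tuple $X=(X_1,\dots,X_r)$ of vectors or matrices, define

$$(\mathcal GX)_\sigma=\frac1{p_\sigma}\sum_\tau\Lambda_{\tau\sigma}X_\tau .$$

In the inner product $\sum_\sigma p_\sigma\operatorname{tr}(X_\sigma^*Y_\sigma)$, the numerical range of $\mathcal G$ lies in $\Sigma_\psi$. Zero is a semisimple eigenvalue of $\mathcal G$. Its eigenvectors are the constant tuples, and its spectral projection replaces each $X_\sigma$ by $\sum_\tau p_\tau X_\tau$.

For $\dot x=A_{\sigma(t)}x$, let $\mu_\sigma=\mathbb E[x\,1_{\sigma(t)=\sigma}]/p_\sigma$ and $X_\sigma=\mathbb E[xx^*1_{\sigma(t)=\sigma}]/p_\sigma$. The standard moment equations [9] read

$$\dot\mu_\sigma=A_\sigma\mu_\sigma-\nu(\mathcal G\mu)_\sigma, \tag{2}$$

$$\dot X_\sigma=A_\sigma X_\sigma+X_\sigma A_\sigma^*-\nu(\mathcal GX)_\sigma. \tag{3}$$

**Lemma 2.** Let $\mathcal D$ be a subspace invariant under every $A_\sigma$. Suppose the system is not exponentially mean-square stable on $\mathcal D$. Then there are a real $s\ge0$ and matrices $X_\sigma\ge0$, not all zero and with ranges in $\mathcal D$, such that

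$$\big((s+\nu\mathcal G)X\big)_\sigma=A_\sigma X_\sigma+X_\sigma A_\sigma^*. \tag{4}$$

*Proof.* The flow (3) preserves the cone of positive semidefinite tuples with ranges in $\mathcal D$. If a linear flow preserves a closed, pointed, solid cone in finite dimension, then the spectral abscissa of its generator is an eigenvalue with an eigenvector in the cone [13]. Apply this on the real span of our cone. ∎

## 4 Analysis for Synchronization

We begin with a first-order system. Let $\Phi(N)\subset[-\alpha,\alpha]$, and let $F_1,\dots,F_r$ be complex matrices of the same size as $N$ with $W(F_\sigma)\subset\Sigma_\theta$. Put $\mathcal K=\bigcap_\sigma\ker F_\sigma$.

**Theorem 1 (small phase theorem under Markov switching).** Suppose (1) holds. For every $\nu>0$, the solution of

$$N\dot x=-F_{\sigma(t)}x$$

converges exponentially in mean square to the unique point $x_\infty\in\mathcal K$ with $N(x(0)-x_\infty)\perp\mathcal K$.

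The proof rests on the next lemma. Its perturbation terms $R_\sigma$ will be needed for dynamic agents.

**Lemma 3.** Suppose (1) holds. Let $s\ge0$ and $\nu,\epsilon>0$, and let $X_\sigma\ge0$ and $R_\sigma$ satisfy

$$\big((s+\nu\mathcal G)X\big)_\sigma=-\epsilon(Z_\sigma+Z_\sigma^*),\qquad Z_\sigma=N^{-1}F_\sigma(X_\sigma+R_\sigma). \tag{5}$$

Then $\max_\sigma\|F_\sigma X_\sigma\|\le c\max_\sigma\|R_\sigma\|$, where $c$ does not depend on $s$, $\nu$ or $\epsilon$. If all $R_\sigma$ vanish, then the $X_\sigma$ are equal and their range lies in $\mathcal K$.

*Proof.* Multiply (5) by $p_\sigma X_\sigma N$ on the left and by $N^*$ on the right. Take traces and sum over $\sigma$:

$$s\sum_\sigma p_\sigma\operatorname{tr}(X_\sigma NX_\sigma N^*)+\nu\sum_{\sigma,\tau}\Lambda_{\tau\sigma}\operatorname{tr}(X_\sigma NX_\tau N^*)=-2\epsilon\sum_\sigma p_\sigma\operatorname{Re}\operatorname{tr}\big(X_\sigma F_\sigma(X_\sigma+R_\sigma)N^*\big). \tag{6}$$

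The first sum is nonnegative, since $X_\sigma\ge0$ and $NX_\sigma N^*\ge0$.

For the second sum, write $N=T^*DT$ with $D=\operatorname{diag}\{d_a\}$ and $|\angle d_a|\le\alpha$. Let $z_{ab}\in\mathbb C^r$ collect the $(a,b)$ entries of the Hermitian matrices $TX_\sigma T^*$. Then

$$\sum_{\sigma,\tau}\Lambda_{\tau\sigma}\operatorname{tr}(X_\sigma NX_\tau N^*)=\sum_{a,b}d_a\bar d_b\;z_{ab}^*\Lambda'z_{ab}.$$

Every term on the right lies in $\Sigma_{2\alpha+\psi}$, which is contained in the closed right half plane. The left side is real, so it is nonnegative. Hence (6) gives

$$\sum_\sigma p_\sigma\operatorname{Re}\operatorname{tr}(X_\sigma F_\sigma X_\sigma N^*)\le\sum_\sigma p_\sigma\big|\operatorname{tr}(X_\sigma F_\sigma R_\sigma N^*)\big|. \tag{7}$$

Fix $\sigma$, and let $w_a$ be the $a$th column of $X_\sigma T^*$. By Lemma 1,

$$\operatorname{Re}\operatorname{tr}(X_\sigma F_\sigma X_\sigma N^*)=\sum_a\operatorname{Re}\big(\bar d_a\,w_a^*F_\sigma w_a\big)\ge\cos(\alpha+\theta)\sum_a|w_a^*F_\sigma w_a|\ge c\|F_\sigma X_\sigma\|^2 .$$

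Lemma 1 also gives

$$|\operatorname{tr}(X_\sigma F_\sigma R_\sigma N^*)|\le c\|F_\sigma^*X_\sigma\|\,\|R_\sigma\|\le c\|F_\sigma X_\sigma\|\,\|R_\sigma\|.$$

Substituting both estimates in (7) proves the bound.

If all $R_\sigma$ vanish, then $F_\sigma X_\sigma=0$, and (5) becomes $(s+\nu\mathcal G)X=0$. Since $\mathcal G$ has no negative eigenvalue, either $X=0$, or $s=0$ and $X$ is a constant tuple. In both cases the common value is annihilated by every $F_\sigma$. ∎

*Proof of Theorem 1.* Let $\mathcal D=\{x:Nx\perp\mathcal K\}$. It is invariant because $\ker F_\sigma=\ker F_\sigma^*$. It is a complement of $\mathcal K$ because $N$ is sectorial. Points of $\mathcal K$ are equilibria, so it suffices to prove stability on $\mathcal D$.

If stability fails, Lemma 2 gives a nonzero solution of (5) with $\epsilon=1$, $R=0$ and ranges in $\mathcal D$. By Lemma 3 these ranges also lie in $\mathcal K$. This contradicts $\mathcal D\cap\mathcal K=\{0\}$. ∎

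**Remark 1.** For integrators $\dot y_i=M_ie_i$, take $N=\operatorname{diag}\{v_iM_i^{-1}\}$ and $F_\sigma=VL_\sigma\otimes I_m$. The theorem also covers undirected graphs whose edges carry different static matrix weights with phases in $[-\theta,\theta]$. Such block Laplacians have numerical range in $\Sigma_\theta$.

## 5 Controller Design for Synchronization

### 5.1 One gain for all switching speeds

Given $K_0,\dots,K_q$ with $K_0$ real, interpolation produces $\tilde C\in\mathcal{RH}_\infty$ with $\tilde C(j\omega_k)=K_k$; see [1, Algorithm 1]. We show that the resulting low-gain controller needs no tuning to $\nu$.

**Theorem 2.** Let Assumption 1 and (1) hold. Let $\tilde C_i\in\mathcal{RH}_\infty^{m\times m}$ satisfy

$$\Phi\big(M_{ki}\tilde C_i(j\omega_k)\big)\subset[-\alpha,\alpha],\qquad i=1,\dots,n,\quad k=0,\dots,q.$$

Then there is $\epsilon^*>0$, independent of $\nu$, such that $C_i=\epsilon\tilde C_i$ solves Design Problem 1 for all $\epsilon\in(0,\epsilon^*)$. The convergence is exponential in mean square. In particular, $\alpha$-alignable agents admit a uniform solution.

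*Proof.* For $k=-q,\dots,q$, put

$$N_k=\operatorname{diag}\big\{v_i\big(M_{ki}\tilde C_i(j\omega_k)\big)^{-1}\big\},\qquad F_\sigma=VL_\sigma\otimes I_m .$$

Then $\Phi(N_k)\subset[-\alpha,\alpha]$ and $W(F_\sigma)\subset\Sigma_\theta$. By Assumption 1, $\mathcal K=\mathbf 1\otimes\mathbb C^m$.

The residues of $P_i\tilde C_i$ are nonsingular. In complex modal coordinates, the closed loop can therefore be written as

$$\dot z_k=j\omega_kz_k-\epsilon N_k^{-1}F_\sigma y,\qquad \dot\xi=A_s\xi-\epsilon B_sF_\sigma y,\qquad y=\sum_kz_k+H_s\xi,$$

with $A_s$ Hurwitz. We abbreviate this as $\dot x=(A-\epsilon BF_\sigma H)x$, $y=Hx$.

The two subspaces

$$\mathcal S=\{\xi=0,\ z_k\in\mathcal K\text{ for all }k\},\qquad \mathcal D=\{N_kz_k\perp\mathcal K\text{ for all }k\}$$

are invariant for every $\sigma$. They are complementary because each $N_k$ is sectorial. The outputs agree on $\mathcal S$, so it suffices to prove exponential mean-square stability on $\mathcal D$.

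Suppose this fails, and take $s$ and $X$ from Lemma 2. Equation (4) becomes

$$\big((s+\nu\mathcal G)X\big)_\sigma-AX_\sigma-X_\sigma A^*=-\epsilon\big(BF_\sigma HX_\sigma+(BF_\sigma HX_\sigma)^*\big). \tag{8}$$

Partition $X_\sigma$ according to $(z_{-q},\dots,z_q,\xi)$. Let $X^{kk}_\sigma\ge0$ be its $(z_k,z_k)$ block. Let $X^\circ_\sigma$ be $X_\sigma$ with these $2q+1$ blocks replaced by zero. Define

$$d=\max_\sigma\|F_\sigma HX_\sigma\|,\qquad b=\max_\sigma\|X_\sigma^\circ\|.$$

We bound each quantity by the other, with constants independent of $s$, $\nu$ and $\epsilon$.

The left side of (8) acts on each block separately. On the block $(z_k,z_l)$ with $k\ne l$, it is the operator $s+\nu\mathcal G-j(\omega_k-\omega_l)$. The numerical range of this operator is at distance at least $|\omega_k-\omega_l|\cos\psi$ from zero, so its inverse is uniformly bounded.

On a block involving $\xi$, the left side is $s+\nu\mathcal G-\mathcal A$, where $\mathcal A$ is a fixed Hurwitz operator commuting with $\mathcal G$. The inverse is

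$$\int_0^\infty e^{-st}e^{-\nu t\mathcal G}e^{t\mathcal A}\,dt.$$

It is uniformly bounded because $e^{-\nu t\mathcal G}$ is a contraction. The right side of (8) has norm at most $c\epsilon d$. Hence

$$b\le c\epsilon d. \tag{9}$$

On the block $(z_k,z_k)$, the terms containing $A$ cancel. The $k$th block column of $HX_\sigma$ is $X_\sigma^{kk}+R_\sigma$, where $R_\sigma$ is the $k$th block column of $HX^\circ_\sigma$. This block of (8) is therefore (5) with $N=N_k$. Lemma 3 gives $\|F_\sigma X^{kk}_\sigma\|\le cb$, and so

$$d\le cb. \tag{10}$$

By (9) and (10), there is $\epsilon^*>0$, independent of $s$ and $\nu$, such that $b=d=0$ whenever $\epsilon<\epsilon^*$. Lemma 3 then places the range of each $X_\sigma^{kk}$ in $\mathcal K$. Thus $X_\sigma$ has range in $\mathcal S\cap\mathcal D=\{0\}$, a contradiction. ∎

**Remark 2.** Exponential mean-square convergence implies almost sure convergence, by the Borel–Cantelli lemma. The common limiting trajectory is generated by the component of $x(0)$ in $\mathcal S$, so it does not depend on the switching path. For integrators with static controllers, $X^\circ=0$ and every $\epsilon>0$ works. For general agents, $\epsilon^*$ may depend on the agents, the graphs and $\Gamma$.

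Choosing $\tilde C_i(j\omega_k)=M_{ki}^{-1}$ gives $\alpha=0$, for which (1) always holds.

**Corollary 1.** Under Assumption 1, Design Problem 1 is always solvable with agent-dependent controllers.

### 5.2 The exact limit for a uniform controller

The second inequality in (1) might appear to reflect only the low-gain design, or only the worst chain with a given $\psi$. The next theorem shows that it binds every stable uniform controller, for each individual chain.

**Theorem 3.** Let $\Gamma$ be any irreducible switching pattern, and let $\alpha<\pi/2$ satisfy $2\alpha+\psi>\pi/2$. There exist

- $r+2$ integrators $P_i=M_i/s$, with $M_i\in\mathbb R^{4\times4}$ and $\Phi(M_i)\subset[-\alpha,\alpha]$, and
- undirected graphs with unit weights and connected union,

with the following property. For every uniform controller $C\in\mathcal{RH}_\infty^{4\times4}$, there is $\nu_0>0$ such that mean-square synchronization fails for all $\nu\in(0,\nu_0)$.

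If $\Lambda$ is normal, as it is for reversible chains and directed cycles, the same holds with two inputs and with each $M_i$ a scaled planar rotation.

*Proof.* By Lemma 4 in the Appendix, it suffices to find real matrices $N_0,\dots,N_r$ with phases in $[-\alpha,\alpha]$ for which the operator

$$(\mathcal Bh)_\sigma=-N_\sigma^{-1}N_0\sum_\tau\Lambda_{\tau\sigma}h_\tau \tag{11}$$

has an eigenvalue in the open right half plane.

We may construct complex matrices of half the size. The real representation of a complex matrix $N$ is unitarily similar to $\operatorname{diag}\{N,\bar N\}$. Passing to it therefore preserves the phase bounds and retains the eigenvalues of (11).

Fix $\beta$ with $\pi/4-\psi/2<\beta<\alpha$. Then $-e^{j(2\beta+\psi)}$ has positive real part.

If $\Lambda$ is normal, then $\Lambda'$ has a nonzero eigenvalue $\lambda$ with argument $\psi$. Take the scalars $N_0=e^{j\beta}$ and $N_\sigma=e^{-j\beta}$. Then $\mathcal B$ has the eigenvalue $-e^{2j\beta}\lambda$, as required.

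In general, the essential phase need not be attained by an eigenvalue. A second coordinate lets us attain it with matrices. Choose $z\in\mathbb C^r$ with $z^*\Lambda'z=re^{j\psi}$. The range of $\Lambda'$ consists of the vectors with zero sum, so there is $w\in\mathbb C^r$ with

$$(\Lambda'w)_\sigma=e^{j\psi}-\bar z_\sigma(\Lambda'z)_\sigma,\qquad\sigma=1,\dots,r.$$

For small $t>0$, put

$$h_\sigma=\begin{bmatrix}1+t^2w_\sigma\\ tz_\sigma\end{bmatrix},\qquad f_\sigma=\sum_\tau\Lambda_{\tau\sigma}h_\tau=\begin{bmatrix}t^2(\Lambda'w)_\sigma\\ t(\Lambda'z)_\sigma\end{bmatrix}.$$

Then $h_\sigma^*f_\sigma=t^2e^{j\psi}+O(t^4)$ for every $\sigma$. Fix $t$ so small that each $h_\sigma^*f_\sigma$ is nonzero and its argument $\psi_\sigma$ satisfies $|\psi_\sigma-\psi|<\alpha-\beta$. The matrix

$$S_\sigma=\frac{f_\sigma f_\sigma^*}{|h_\sigma^*f_\sigma|}+I-\frac{h_\sigma h_\sigma^*}{|h_\sigma|^2}$$

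is positive definite and satisfies $S_\sigma h_\sigma=e^{-j\psi_\sigma}f_\sigma$. Set

$$N_0=e^{j\beta}I,\qquad N_\sigma=e^{j(\psi_\sigma-\psi-\beta)}S_\sigma .$$

All phases lie in $[-\alpha,\alpha]$, and $\mathcal Bh=-e^{j(2\beta+\psi)}h$. ∎

Theorems 2 and 3 together answer the question of the Introduction.

**Corollary 2.** Fix an irreducible $\Gamma$ and $\alpha\in[0,\pi/2)$. The following statements are equivalent.

1. Design Problem 1 has a uniform solution for every $\alpha$-alignable collection of agents, of any number and dimension, and every family of undirected graphs with connected union.
2. $\alpha\le\pi/4-\phi_{\rm ess}(\Gamma)/2$.

For a fixed connected undirected graph, every $\alpha<\pi/2$ is allowed [1, Theorem 4]. Under any reversible chain, the limit is exactly $\pi/4$. In particular, $\alpha\le\pi/4$ suffices when undirected links fail and recover independently at arbitrary rates, since a product of two-state chains is reversible. Under a directed cycle of $r$ states, the limit is $\pi/(2r)$, and no chain with $r$ states is worse. Hence no positive tolerance is valid for all chains at once.

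## 6 An Example

The loss of synchronization is already visible with three planar integrators. Identify $\mathbb R^2$ with $\mathbb C$ and take $C=1$. Agent $0$ has gain $M_0=4e^{-j\beta}$, and agents $1$ and $2$ have gain $M=e^{j\beta}$. In state $\sigma\in\{1,2\}$, the only edge is the undirected unit edge $\{0,\sigma\}$. The chain changes state at rate $\nu$, so $\psi=0$.

For $0\le\beta\le\pi/4$, Theorem 1 gives consensus at every speed.

Now let $\beta=\pi/3$. These agents reach consensus on every fixed connected undirected graph. Under switching, consider

$$w=(-1)^\sigma\begin{bmatrix}y_\sigma-y_0\\ y_{3-\sigma}-y_0\end{bmatrix}.$$

At each jump, the two entries of $w$ are exchanged and change sign. Therefore

$$\frac{d}{dt}\mathbb Ew=-\begin{bmatrix}M+M_0+\nu&\nu\\ M_0+\nu&\nu\end{bmatrix}\mathbb Ew .$$

The characteristic polynomial is $s^2+as+b$, with $a=M+M_0+2\nu$ and $b=\nu M$. Since $\operatorname{Re}a>0$, it has a root in the open right half plane when $\operatorname{Re}a\cdot\operatorname{Re}(a\bar b)<(\operatorname{Im}b)^2$. Here this inequality reduces to $8\nu^2-\nu-10<0$. The expected disagreement is thus unbounded for all

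$$0<\nu<\frac{1+\sqrt{321}}{16}\approx1.18 .$$

## 7 Conclusions

The essential phase, introduced to measure how directed a graph is, also measures the cost of switching among graphs. On undirected networks, the diversity guaranteed to be tolerable by a uniform controller at all speeds of a Markov chain is exactly $\pi/4-\phi_{\rm ess}(\Gamma)/2$. This number does not depend on how many agents there are or on their sizes.

The exactness is a worst-case statement over agents and graphs. It concerns mean-square synchronization with an unknown speed, and $\nu_0$ in Theorem 3 depends on the controller. We have not shown that the static inequality $\alpha+\theta<\pi/2$ is necessary for solvability on directed graphs. We have also not determined the threshold for almost sure synchronization, or treated graphs without common balancing weights.

## References

[1] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, 2022.

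[2] X. Mao, D. Wang, W. Chen, and L. Qiu, "Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem," arXiv:2507.19631, 2025.

[3] D. Wang, W. Chen, K. H. Johansson, and L. Qiu, "Scalable controller design for consensus with performance considerations: A phase-theoretical approach," in *Proc. IEEE Conf. Decis. Control*, 2025.

[4] H.-S. Ahn, M. H. Trinh, and B.-H. Lee, "Consensus under misaligned orientations," arXiv:1709.02604, 2017.

[5] I. Matei, J. S. Baras, and C. Somarakis, "Convergence results for the linear consensus problem under Markovian random graphs," *SIAM J. Control Optim.*, vol. 51, 2013.

[6] K. You, Z. Li, and L. Xie, "Consensus condition for linear multi-agent systems over randomly switching topologies," *Automatica*, vol. 49, 2013.

[7] M. Meng, L. Liu, and G. Feng, "Output consensus for heterogeneous multiagent systems with Markovian switching network topologies," *Int. J. Robust Nonlinear Control*, 2018.

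[8] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, "On the stability of planar randomly switched systems," *Ann. Appl. Probab.*, vol. 24, 2014.

[9] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*, Springer, 2013.

[10] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," *Linear Algebra Appl.*, vol. 593, 2020.

[11] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

[12] T. Komorowski, C. Landim, and S. Olla, *Fluctuations in Markov Processes*, Springer, 2012.

[13] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

## Appendix A. A Technical Lemma on Slow Switching

The construction uses two fast agents that shuttle among $r$ slow ones. Their visits make the slow agents interact through the Laplacian of the chain.

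We use the following fact twice [14, Theorem II.2.3]. Let $0$ be a semisimple eigenvalue of $T_0$ with spectral projection $\Pi$, and let $T(t)=T_0+tT_1+O(t^2)$ be analytic. For every eigenvalue $\lambda$ of $\Pi T_1$ restricted to $\ker T_0$, the matrix $T(t)$ has an eigenvalue $t\lambda+o(t)$.

**Lemma 4.** Let $N_0,\dots,N_r$ be real $m\times m$ matrices with phases in $[-\alpha,\alpha]$, where $\alpha<\pi/2$. Suppose (11) has an eigenvalue in the open right half plane. Consider $r+2$ integrators with $M_i=N_i^{-1}$, where

$$N_{r+1}=N_{r+2}=\tfrac{\delta}{2}N_0 .$$

Let graph $\sigma$ consist of the undirected unit edges $\{\sigma,r+1\}$ and $\{\sigma,r+2\}$. Then there is $\delta>0$ such that every uniform $C\in\mathcal{RH}_\infty^{m\times m}$ fails to achieve mean-square synchronization for all sufficiently small $\nu$.

*Proof.* Realize the controller as $\dot\eta_i=A_c\eta_i+B_ce_i$, $u_i=C_c\eta_i+D_ce_i$, with $A_c$ Hurwitz. Put $K=C(0)$ and $g_i=N_iy_i-C_cA_c^{-1}\eta_i$. Then

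$$\dot g_i=Ke_i. \tag{12}$$

Suppose first that $K$ is singular, say $a'K=0$ with $a\ne0$. Then $a'(g_{r+1}-g_{r+2})$ is constant in time. Synchronization would force $e_i\to0$ and $\eta_i\to0$ in mean square. Since $N_{r+1}=N_{r+2}$, the constant would have to be zero, which is false for suitable initial states. So assume that $K$ is nonsingular.

*Step 1: the limit of slow switching.* Let $A_\sigma$ be the closed-loop matrix for graph $\sigma$. By (12), its kernel consists of the states with $\eta=0$ and with $y$ constant on each connected component of the graph.

For each component $J$, the sum $\sum_{i\in J}g_i$ is conserved. These sums determine a point of the kernel uniquely, because $\sum_{i\in J}N_i$ is sectorial. Hence $0$ is a semisimple eigenvalue of $A_\sigma$. On states with $\eta=0$, its spectral projection $\Pi_\sigma$ replaces the outputs in each component $J$ by

$$\Big(\sum_{i\in J}N_i\Big)^{-1}\sum_{i\in J}N_iy_i .$$

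This map does not depend on the controller.

The first-moment operator in (2) is $\operatorname{diag}\{A_\sigma\}-\nu\mathcal G$. It therefore has eigenvalues $\nu\lambda+o(\nu)$, where $\lambda$ ranges over the spectrum of

$$\mathcal R(\delta)=-\operatorname{diag}\{\Pi_\sigma\}\,\mathcal G\quad\text{restricted to }\bigoplus_\sigma\ker A_\sigma .$$

The operator $\mathcal R(\delta)$ is the same for all controllers with $K$ nonsingular.

*Step 2: the limit of fast shuttles.* Describe a point of $\ker A_\tau$ by the outputs $h^\tau=(h^\tau_1,\dots,h^\tau_r)$ of the first $r$ agents. The last two outputs then equal $h^\tau_\tau$. Among the first $r$ outputs, $\Pi_\sigma$ changes only the $\sigma$th, to which it adds

$$\delta(N_\sigma+\delta N_0)^{-1}N_0\,(h^\tau_\tau-h^\tau_\sigma).$$

Consequently $\mathcal R(\delta)=-\mathcal G+\delta\mathcal R_1+O(\delta^2)$. The only nonzero entry of $(\mathcal R_1h)^\sigma$ is the $\sigma$th, which equals

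$$-\frac1{p_\sigma}N_\sigma^{-1}N_0\sum_\tau\Lambda_{\tau\sigma}(h^\tau_\tau-h^\tau_\sigma).$$

Restrict $\mathcal R_1$ to constant tuples $h^\tau=h$ and average over $\sigma$ with weights $p_\sigma$. Since $\sum_\tau\Lambda_{\tau\sigma}=0$, the result is exactly the operator $\mathcal B$ in (11). Thus, for small $\delta$, $\mathcal R(\delta)$ has an eigenvalue in the open right half plane. Fix such a $\delta$.

*Step 3: divergence of the disagreement.* By Steps 1 and 2, for all sufficiently small $\nu$ the operator in (2) has an eigenvalue with positive real part. Let $\mu$ be a corresponding eigenvector.

Suppose each $\mu_\sigma$ produced zero input $e$ on graph $\sigma$. Then $\mu$ would be an eigenvector, with the same eigenvalue, of the first-moment operator of the uncoupled agents and controllers. The spectrum of that operator lies in the closed left half plane, so this is impossible.

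Hence $\mathbb E[e(t)1_{\sigma(t)=\sigma}]$ is unbounded along this solution of (2), for some $\sigma$. By linearity, it is unbounded for some real deterministic initial state and some initial state of the chain. So $\mathbb E|y_i(t)-y_l(t)|$ is unbounded for some $i,l$, and mean-square synchronization fails. ∎
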